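# Interpolation and Definability for Answer Set Programs over the Integers: Conditional Literals Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation for the logic of here and there (HT) can be used to synthesize strongly equivalent logic programs in a prescribed vocabulary. We determine what remains of this when all variables range over the integers and arithmetic has its standard meaning. For ordinary rules the underlying Beth property fails, already with the successor function, and existence of the desired program is $\Sigma^0_3$-complete. The property is restored by conditional literals with arithmetic conditions over finite intervals, a construct of the grounder gringo. Programs with this construct, if not required to be safe, have uniform interpolation, Craig-Lyndon interpolation and Beth definability, with control over the four roles of a predicate in a rule. Every language that includes the programs with successor and has the Beth property is at least as expressive. Under mild closure and definability assumptions, such a language also cannot go beyond sets of finite ground rules, which excludes unrestricted aggregates. For safe inputs whose computed values are elementarily bounded, the synthesized program can be chosen safe, given exponentiation and a mild condition on the roles.

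## 1 Introduction

Two logic programs are *strongly equivalent*, that is, interchangeable in every context under the stable model semantics, exactly if they are equivalent in HT [11, 6]. Heuer and Wernhard [7] used this fact to turn Craig-Lyndon interpolation into a method of program synthesis. Given programs $P,Q$ and a set $V$ of predicates, they ask for a program $R$ over $V$ such that $P\cup R$ and $P\cup Q$ are strongly equivalent. For this, $Q$ must be *determined by $V$ in $P$*: two HT-models of $P$ that agree on $V$ must agree on whether they satisfy $Q$. Their projective Beth theorem shows that determinacy is also sufficient.

Wernhard recast the propositional construction in a sequent system [19] and later treated uniform interpolation [20]. In [19], building on [7, Sect. 3.4], he proposes to refine polarity to the four *roles* of an atom: in the head or in the body, negated or not.

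These results concern propositional programs, or first-order programs with uninterpreted symbols. Programs written for gringo compute with integers, and their strong equivalence refers to the standard integers [10, 9]. A grounder also requires rules to be *safe*. We address arithmetic, roles and safety together. The following example shows the difficulty.

**Example 1.** Let $V=\{p,q\}$, let $Q$ be $q(N)\leftarrow a(N)\land 0\le N$, and let $P$ be
$$
\begin{array}{ll}
a(0)\leftarrow p(0), & a(N+1)\leftarrow a(N)\land p(N+1)\land 0\le N,\\
p(N)\leftarrow a(N)\land 0\le N,\quad & a(N-1)\leftarrow a(N)\land 0<N.
\end{array}
$$
Under $P$, the atom $a(n)$ with $n\ge0$ is equivalent to $p(0)\land\dots\land p(n)$. So $Q$ is determined by $V$. Yet no program of ordinary rules can serve as $R$ (see the proof of Theorem 8). With a *conditional literal* [5] there is a solution:
$$q(N)\leftarrow p(N)\land 0\le N\land (p(I): 0\le I\le N).$$

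We show that this remedy always works and is forced.

- Programs with conditional literals over finite intervals have uniform interpolation, Craig-Lyndon interpolation and Beth definability, all with control over roles. The interpolants are in general not safe (Theorem 6).
- Existence of a solution without conditional literals is $\Sigma^0_3$-complete, so no reduction to an entailment can characterize it (Theorem 8).
- Every language with the Beth property that includes the programs with successor can express all programs with these conditional literals. Under mild assumptions on the language, it can express nothing beyond sets of finite ground rules (Theorem 9).
- Under a mild condition on the roles, solvable problems with safe inputs and elementarily bounded values have safe solutions (Theorem 12). For ordinary inputs whose computed values have bounded term depth, safe ordinary rules suffice, and with linear arithmetic solvability is then decidable (Theorem 14).

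Several ingredients are classical. Forgetting by passing to the consequences in a vocabulary is studied in [18, 4]. Closure of effectively closed classes under projection is a standard consequence of König's lemma [16]. Craig and Vaught [3] replace enumerable theories by finite ones with additional predicates. Truth definitions are used to refute the Beth property in [15] and to characterize logics in [12]. Least extensions with interpolation are determined for guarded logics in [2]. We are not aware of earlier definability results for programs with arithmetic.

As in [7, 19], our interpolants are constructed in two stages. After fixing notation (Sect. 2), we obtain a preliminary interpolant, here an infinite ground program (Sect. 3), and convert it to a finite program (Sect. 4). We then show that the language cannot be made weaker or essentially stronger (Sect. 5), treat safety (Sect. 6), and close with open issues (Sect. 7).

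## 2 Programs and Their Logic

**Ground Rules.** A *ground atom* has the form $p(n_1,\dots,n_k)$ with integers $n_i$. A *ground rule* $r$ is given by four finite sets of ground atoms and is read as
$$\bigvee_{a\in h^+(r)}a\ \lor\bigvee_{a\in h^-(r)}\lnot a\ \leftarrow\bigwedge_{a\in b^+(r)}a\ \land\bigwedge_{a\in b^-(r)}\lnot a .$$
We call $b^+(r)$ its *positive body*. We write $\mathrm{At}_n$ for the set of ground atoms, over the finitely many predicates under consideration, with all arguments in $[-n,n]$.

An *interpretation* is a pair $M=\langle H,T\rangle$ of sets of ground atoms with $H\subseteq T$. Atoms in $H$ have value $1$, those in $T\setminus H$ value $\frac12$, and all others value $0$. We put $\overline M=\langle T,T\rangle$. We say that $M$ *falsifies* $r$ if
$$b^+(r)\subseteq H,\qquad b^-(r)\cap T=\emptyset,\qquad h^+(r)\cap H=\emptyset,\qquad h^-(r)\subseteq T.$$
It *satisfies* $r$ if neither $M$ nor $\overline M$ falsifies $r$. This is the usual HT semantics, and $\models$, $\equiv$ and $\mathrm{Mod}$ refer to it. We use three standard facts, where $G$ is a set of ground rules.

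- **(F1)** If $M\models G$, then $\overline M\models G$. Hence $G\models r$ iff no model of $G$ falsifies $r$.
- **(F2)** The interpretations form a compact space in the product topology. In it, $\mathrm{Mod}(G)$ is closed, and the interpretations that falsify a given rule form a clopen set. Hence each consequence of $G$ follows from a finite subset, and the consequences of a recursively enumerable (r.e.) set are r.e., uniformly.
- **(F3)** Each propositional HT formula can be effectively converted to an equivalent finite set of rules [1].

The formula $A\leftrightarrow B$ is satisfied iff $A$ and $B$ have the same value.

**Programs.** *Terms* are built from variables and integer numerals with $+$, $-$, $\times$, absolute value, integer division and exponentiation. We put $x/0=0$, $0^0=1$, and $x^y=0$ for $y<0$. A term is *polynomial* if it uses only $+,-,\times$, and *linear* if it uses only $+,-$. A *comparison* relates two terms by $=$, $\ne$, $<$ or $\le$. A *literal* is an atom $p(t_1,\dots,t_k)$ or its negation. A *conditional literal* has the form
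$$(L:\ s_1\le Y_1\le t_1,\ \dots,\ s_k\le Y_k\le t_k,\ \gamma),$$
where $L$ is a literal and $\gamma$ is a conjunction of comparisons. The $Y_i$ are *local* variables, all others are *global*, and the bounds $s_i,t_i$ contain only global variables. Thus conditions contain no predicates and have finite ranges.

The head of a *rule* is a disjunction of literals and conditional literals. Its body is a conjunction of literals, conditional literals and comparisons. An *instance* is obtained by substituting integers for the global variables such that the comparisons of the body hold. These comparisons are then dropped, each conditional literal is replaced by the finitely many ground literals that its condition selects, and all terms are evaluated.

A *program* $\Pi$ is a finite set of rules. Semantically we identify it with the set $\mathrm{gr}(\Pi)$ of their instances. It is *ordinary* if it has no conditional literals. A *successor program* is an ordinary program whose terms are numerals, variables, or of the form $X+1$. By (F3) and a case split on comparisons, we may write ordinary programs as quantifier-free formulas.

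**Synthesis Problems.** A *role* is a pair $(p,\kappa)$ of a predicate and one of $h^+,h^-,b^+,b^-$. We write $\mathrm{roles}(\Pi)$ for the set of roles that occur in $\Pi$. For a finite set $\rho$ of roles, a *$\rho$-rule* is a ground rule with all roles in $\rho$. A finite set $V$ of predicates also stands for the set of all its roles.

A *solution* of $(P,Q,\rho)$ is a program $R$ with $\mathrm{roles}(R)\subseteq\rho$ and $P\cup R\equiv P\cup Q$. A *ground solution* is an arbitrary set $G$ of $\rho$-rules with $P\cup G\equiv P\cup Q$.

## 3 Preliminary Interpolants

Our preliminary interpolant is the set $\mathrm{Cn}_\rho(\Pi)$ of all $\rho$-rules entailed by $\Pi$. To describe its models, write $\langle H,T\rangle\le_\rho\langle H',T'\rangle$ if the following hold for each predicate $p$ and all its ground atoms $a$.

| if $\rho$ contains | then |
|---|---|
| $(p,h^+)$ | $a\in H$ implies $a\in H'$ |
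| $(p,b^-)$ | $a\in T$ implies $a\in T'$ |
| $(p,b^+)$ | $a\in H'$ implies $a\in H$ |
| $(p,h^-)$ | $a\in T'$ implies $a\in T$ |

Equivalently, $M\le_\rho M'$ iff $M$ falsifies every $\rho$-rule that $M'$ falsifies.

**Lemma 2.** *$M'\models \mathrm{Cn}_\rho(\Pi)$ iff $\Pi$ has models $M_1\le_\rho M'$ and $M_2\le_\rho\overline{M'}$. In particular, $M'\models\mathrm{Cn}_V(\Pi)$ iff $M'$ agrees on $V$ with a model of $\Pi$.*

*Proof.* It suffices to show that $M'$ falsifies no member of $\mathrm{Cn}_\rho(\Pi)$ iff $\Pi$ has a model $M\le_\rho M'$. The direction from right to left is immediate. For the converse, note that finitely many $\rho$-rules falsified by $M'$ can be merged into one such rule by uniting their heads and their bodies. This rule is not entailed by $\Pi$, so by (F1) some model of $\Pi$ falsifies it. By compactness, a single model of $\Pi$ falsifies all $\rho$-rules that $M'$ falsifies.

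For $\rho=V$, the relation $\le_\rho$ is agreement on $V$, and one can take $M_2=\overline{M_1}$. ∎

We call $Q$ *determined by $\rho$ in $P$* if $Q$ holds in every model $M'$ of $P$ for which $P\cup Q$ has models $M_1\le_\rho M'$ and $M_2\le_\rho\overline{M'}$. For $\rho=V$ this is the notion from Sect. 1.

**Lemma 3.** *The following are equivalent: $Q$ is determined by $\rho$ in $P$; $\mathrm{Cn}_\rho(P\cup Q)$ is a ground solution of $(P,Q,\rho)$; some ground solution exists.*

*Proof.* By Lemma 2, determinacy says that $P\cup\mathrm{Cn}_\rho(P\cup Q)\models Q$. Every ground solution is a subset of $\mathrm{Cn}_\rho(P\cup Q)$. ∎

Next we relate the roles in an interpolant to those in its inputs. The roles $h^+,b^-$ have positive polarity, and $b^+,h^-$ have negative polarity. Let $\rho^d$ arise from $\rho$ by exchanging head and body. Let $\rho^\uparrow$ arise by adding $(p,b^-)$ for each $(p,h^+)\in\rho$ and $(p,h^-)$ for each $(p,b^+)\in\rho$. The first operation reverses polarities, and the second introduces no new ones.

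**Lemma 4.** *Assume $\Pi\cup P\models Q$. Let $\alpha=\mathrm{roles}(\Pi)^\uparrow$ and $\beta=(\mathrm{roles}(P)^d\cup\mathrm{roles}(Q))^\uparrow$. Then $\mathrm{Cn}_{\alpha\cap\beta}(\Pi)\cup P\models Q$.*

*Proof.* Otherwise some model $M'$ of $\mathrm{Cn}_{\alpha\cap\beta}(\Pi)\cup P$ falsifies an instance $r$ of $Q$. Lemma 2 gives a model $M$ of $\Pi$ with $M\le_{\alpha\cap\beta}M'$. We define $M''$ with $M\le_\alpha M''\le_\beta M'$ atom by atom.

Suppose that an atom of $p$ has at least the same value in $M$ as in $M'$. Then either of these two values meets the conditions for negative roles. The positive roles of $p$ in $\alpha$, and likewise in $\beta$, form one of the sets $\emptyset\subset\{b^-\}\subset\{b^-,h^+\}$. If those in $\alpha$ are also in $\beta$, we take the value from $M'$. Otherwise those in $\beta$ are also in $\alpha$, and we take the value from $M$. If the atom has a smaller value in $M$ than in $M'$, we argue in the same way with the negative roles.

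If $\sigma=\sigma^\uparrow$, then $M_1\le_\sigma M_2$ implies $\overline{M_1}\le_\sigma\overline{M_2}$, so $M_2$ satisfies each $\sigma$-rule that $M_1$ satisfies. Hence $M''\models\Pi$. As $M''\le_\beta M'$ is the same as $M'\le_{\beta^d}M''$, and $\beta^d=(\beta^d)^\uparrow$, we also get $M''\models P$. But $M''$ falsifies $r$, a contradiction. ∎

## 4 Interpolation and Definability with Conditional Literals

The second stage uses the theorem of Davis, Putnam, Robinson and Matiyasevich [13]: from an index of an r.e. set $S\subseteq\mathbb Z^k$ one can compute an integer polynomial $D$ with $S=\{\bar x\mid \exists\bar z\in\mathbb Z^l\ D(\bar x,\bar z)=0\}$.

**Theorem 5.** *Every r.e. set $G$ of $\rho$-rules is the set of instances of a single rule with polynomial terms and roles in $\rho$. This rule can be computed from $\rho$ and an index of $G$.*

*Proof.* We first build a template $\tau(N,U,W)$ that has all $\rho$-rules as instances. Number the roles in $\rho$ as $1,\dots,m$. Let role $j$ have the $k$-ary predicate $p$, and let $L_j$ be $p(Y_1,\dots,Y_k)$ or its negation, as the role prescribes. In the head or body of $\tau$, again as the role prescribes, we place
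$$(L_j:\ -N\le Y_1\le N,\ \dots,\ -N\le Y_k\le N,\ 0\le Z\le U,\ Z\cdot(1+W\cdot i_j)=U),$$
where $i_j$ is the polynomial $j+m\sum_{l=1}^k (Y_l+N)(2N+1)^{l-1}$.

Let $r$ be a $\rho$-rule with atoms in $\mathrm{At}_n$. For $N=n$, distinct pairs $(j,\bar y)$ receive distinct positive indices $i_j$. Let $K$ be the largest index and put $w=K!$. As in Gödel's coding of sequences, the numbers $1+wi$ with $1\le i\le K$ are pairwise coprime: a prime that divides two of them divides $w(i-i')$ and hence $w$, which is impossible. Let $u$ be the product of the numbers $1+wi$ over the indices $i$ of the literals of $r$. Then $1+wi$ divides $u$ exactly for these indices, so $\tau(n,u,w)=r$.

The set $\{(n,u,w)\mid\tau(n,u,w)\in G\}$ is r.e. We take a polynomial $D$ for it and add the comparison $D(N,U,W,\bar X)=0$, with new global variables $\bar X$, to the body of $\tau$. ∎

Combining the two stages gives our first main result. Let $\ulcorner\Pi\urcorner$ be the text of $\Pi$, read as a numeral.

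**Theorem 6.** *For each finite set $\rho$ of roles there is a rule $I_\rho[e]$, with polynomial terms, roles in $\rho$ and a place $e$ for a numeral, such that the following hold for all programs $\Pi,P,Q$.*

1. *(Uniform interpolation.) The instances of $I_\rho[\ulcorner\Pi\urcorner]$ are exactly the $\rho$-rules entailed by $\Pi$. The models of $I_V[\ulcorner\Pi\urcorner]$ are exactly the interpretations that agree on $V$ with a model of $\Pi$.*
2. *(Beth definability.) $(P,Q,\rho)$ has a solution iff $Q$ is determined by $\rho$ in $P$. In that case $I_\rho[\ulcorner P\cup Q\urcorner]$ is a solution.*
3. *(Craig-Lyndon interpolation with roles.) If $\Pi\cup P\models Q$, then there is a rule $C$ with $\Pi\models C$, $\{C\}\cup P\models Q$ and*
$$\mathrm{roles}(C)\subseteq\mathrm{roles}(\Pi)^\uparrow\cap(\mathrm{roles}(P)^d\cup\mathrm{roles}(Q))^\uparrow .$$

*Proof.* By (F2), the set of all $(\ulcorner\Pi\urcorner,n,u,w)$ with $\Pi\models\tau(n,u,w)$ is r.e. We add an equation for this set to $\tau$, as in the proof of Theorem 5. The claims then follow from Lemmas 2, 3 and 4. ∎

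By item 1, any predicates can be forgotten from a program with variables, recursive ones included, with only a linear increase in the length of the program text.

In item 3, $C$ is an interpolant of $\Pi$ and the implication $P\to Q$. Each of its unnegated roles occurs on both sides, while its negated roles are controlled by polarity. This is a relationship of the kind suggested in [19]. The operation $\uparrow$ cannot be dropped: the fact $p$ entails $\bot\leftarrow\lnot p$, and the two rules share no role.

## 5 The Language Is Forced

### 5.1 Weaker Languages

We first show that all programs with conditional literals arise as solutions of problems with very simple inputs.

**Lemma 7.** *From an index of an r.e. set $G$ of ground rules over $V$ one can compute successor programs $P,Q$ such that $P\cup Q\equiv P\cup G$ and every interpretation agrees on $V$ with a model of $P$. Consequently $Q$ is determined by $V$ in $P$, and a program over $V$ is a solution iff it is equivalent to $G$.*

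*Proof.* We start from the rule given by Theorem 5. Its conditional literals are iterated conjunctions of $\gamma\to L$, or iterated disjunctions of $\gamma\land L$, over intervals. We eliminate these from the inside out. For $\bigwedge_{s\le Y\le t}F(\bar X,Y)$ with quantifier-free $F$, we take a new predicate $c$ and add to $P$
$$
\begin{aligned}
&J<I\to c(\bar X,I,J),\\
&I\le J+1\to\big(c(\bar X,I,J+1)\leftrightarrow (c(\bar X,I,J)\land F(\bar X,J+1))\big).
\end{aligned}
$$
By induction on $j-i$, these formulas hold iff each $c(\bar x,i,j)$ has the value of $\bigwedge_{i\le y\le j}F(\bar x,y)$. So we may replace the conjunction by $c(\bar X,s,t)$. For a disjunction we use $\lnot c$ in the first formula and $\lor$ in the second. The remaining rule is $Q$.

To remove polynomial terms, we add to $P$
$$
\begin{array}{ll}
\mathit{add}(X,0,Z)\leftrightarrow Z=X,\quad & \mathit{add}(X,Y+1,Z+1)\leftrightarrow \mathit{add}(X,Y,Z),\\
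\mathit{mul}(X,0,Z)\leftrightarrow Z=0, & \mathit{add}(Z,X,Z')\to(\mathit{mul}(X,Y+1,Z')\leftrightarrow \mathit{mul}(X,Y,Z)).
\end{array}
$$
These hold iff $\mathit{add}$ and $\mathit{mul}$ are the two-valued graphs of $+$ and $\times$ on $\mathbb Z$. In all other formulas we replace compound terms by new variables, which are tied to their values by premises with $\mathit{add}$ and $\mathit{mul}$. Thus $P$ only defines the new predicates, and under these definitions $Q$ is equivalent to $G$. ∎

**Theorem 8.** *Consider problems $(P,Q,V)$ with successor programs $P,Q$.*

1. *There is such a problem with $Q$ determined by $V$ in $P$ that has no ordinary solution. There is also one with $Q$ determined by $V$ in $P$ that has no solution with only linear terms.*
2. *Existence of an ordinary solution is $\Sigma^0_3$-complete.*

*Proof.* For an r.e. set $E\subseteq\mathbb N$ let
$$G_E=\{q(n)\leftarrow p(0)\land\dots\land p(n)\mid n\ge0\}\cup\{q(n)\mid n\in E\}.$$
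If $E$ is cofinite, then $G_E$ is equivalent to finitely many ground rules together with a rule $q(N)\leftarrow m<N$.

Assume that $E$ is not cofinite and that $G_E\equiv R$ for an ordinary program $R$ with at most $k$ literals per rule. Choose $n\ge k$ outside $E$, and let $T=\{p(0),\dots,p(n)\}\cup\{q(j)\mid j\ne n\}$. Then $\langle T,T\rangle$ is not a model of $G_E$, so it falsifies an instance $r$ of $R$. Some $p(i)\in T$ does not occur in $r$. Removing it gives a model of $G_E$ that still falsifies $r$, a contradiction.

By Lemma 7, the case $E=\emptyset$ gives the first claim of item 1. Cofiniteness of r.e. sets is $\Sigma^0_3$-complete [17], which gives hardness in item 2. Membership holds since, by (F2), equivalence of programs is $\Pi^0_2$.

For the second claim of item 1, take $G=\{q(n^2)\mid n\ge0\}$. The two-valued interpretation in which only $q(m)$ is false satisfies $G$ iff $m$ is not a square. For a program with linear terms, the corresponding set of integers $m$ is definable in Presburger arithmetic and hence eventually periodic. ∎

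The method of [7] reduces solvability to the validity of an entailment. By item 2, ordinary solvability over the integers has no computable many-one reduction to first-order validity, or even to entailment between programs over the standard integers.

### 5.2 Arbitrary Languages

To compare with other conceivable repairs, we describe languages semantically. A *class over $V$*, for finite $V$, is a set $\mathcal C$ of interpretations such that membership depends only on the values of atoms over $V$, and $M\in\mathcal C$ implies $\overline M\in\mathcal C$. A *language* is a set $\mathcal L$ of classes that contains $\mathrm{Mod}(\Pi)$ for every successor program $\Pi$.

The language has the *Beth property* if the following holds for all $\mathcal P,\mathcal Q\in\mathcal L$ and finite $V$: if within $\mathcal P$ membership in $\mathcal Q$ depends only on $V$, then $\mathcal P\cap\mathcal Q=\mathcal P\cap\mathcal R$ for some $\mathcal R\in\mathcal L$ over $V$.

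We also need the operation of *indexing* a class $\mathcal C$ over $V$. For each $p\in V$ take a new predicate with an additional argument. Fixing this argument to $j\in\mathbb Z$ gives an interpretation of $V$, the $j$-th *slice*. The indexed class consists of the interpretations all of whose slices are in $\mathcal C$. In a rule language, indexing just adds a new global variable to all atoms.

A language is *tame* if it is closed under intersection and indexing, and each of its classes is a Borel set of finite rank. The last condition holds whenever satisfaction can be expressed by a first-order sentence about $\mathbb Z$, $+$, $\times$, $H$ and $T$, as it can for the usual aggregates.

**Theorem 9.** *Let $\mathcal L$ be a language with the Beth property.*

1. *$\mathcal L$ contains $\mathrm{Mod}(\Pi)$ for every program $\Pi$ with conditional literals.*
2. *If $\mathcal L$ is tame, then each of its classes is $\mathrm{Mod}(G)$ for a set $G$ of ground rules.*

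*Hence there is exactly one tame language with the Beth property in which the ground consequences of each class are r.e. It is given by the programs with conditional literals.*

*Proof.* For item 1, apply Lemma 7 to $\mathrm{gr}(\Pi)$. The Beth property gives a class over $V$ that coincides with $\mathrm{Mod}(\Pi)$ on the models of $P$. Every interpretation agrees on $V$ with a model of $P$, so the two classes are equal.

For item 2, let $\mathcal C\in\mathcal L$ be a class over $V_0$. It suffices to show that $\mathcal C$ is closed. Indeed, each $M\notin\mathcal C$ then has a finite set $A$ of atoms over $V_0$ on which it agrees with no member of $\mathcal C$. Form a rule from $A$ by putting the atoms of value $1$ into $b^+$, those of value $0$ into $b^-$, and those of value $\frac12$ into both $h^+$ and $h^-$. This rule is falsified exactly by the interpretations that agree with $M$ on $A$. So it holds throughout $\mathcal C$ but not in $M$.

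Assume, to the contrary, that there are $M_*\notin\mathcal C$ and $M_0,M_1,\ldots\in\mathcal C$ such that $M_n$ agrees with $M_*$ on $\mathrm{At}_n$. We use this sequence to simulate existential quantifiers.

*A family of unbounded rank.* Fix a computable bijection $\langle\cdot,\cdot\rangle:\mathbb N^2\to\mathbb N$. For $S\subseteq\mathbb N$ define $t_S\subseteq\mathbb N^2$ by
$$t_S(0,m)\iff m\in S,\qquad t_S(k+1,m)\iff\text{there is no $n$ with }t_S(k,\langle m,n\rangle).$$
Let $\mathcal B_k=\{S\mid t_S(k,0)\}$. Each $\boldsymbol\Pi^0_k$ subset of Cantor space arises from clopen sets $E_{n_1\dots n_k}$ by $k$ rounds of taking complements of countable unions. It is thus the preimage of $\mathcal B_k$ under the continuous map
$$\xi\mapsto\{\langle\dots\langle 0,n_1\rangle\dots,n_k\rangle\mid \xi\in E_{n_1\dots n_k}\}.$$
The Borel hierarchy is strict [8, Sect. 22], so the ranks of the $\mathcal B_k$ have no finite bound.

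*The synthesis problem.* Take two indexed copies of $V_0$, with slices $y_j$ and $z_j$, and new predicates $s,c,t$. Write $x$ for the part of an interpretation over $V_0$. For an atom $a$ over $V_0$, let $a^y_j$ and $a^z_j$ be its copies in $y_j$ and $z_j$. Let $G$ express the following for all $k,m,n\in\mathbb N$.

- (a) All atoms of $s$, $c$ and $t$ are two-valued.
- (b) $t(0,m)\leftrightarrow s(m)$ and $t(k+1,m)\to\lnot t(k,\langle m,n\rangle)$.
- (c) $\lnot t(k+1,m)\land\bigwedge_{i\le n}\lnot t(k,\langle m,i\rangle)\to(a^y_{\langle k,m\rangle}\leftrightarrow a)$, for all $a\in\mathrm{At}_n$ over $V_0$.
- (d) If $c(k)\land\lnot t(k,0)$ holds, then $z_k=x$. All other slices $z_j$ equal $y_0$.

Written atom by atom, these conditions form an r.e. set of propositional formulas. So $\mathrm{Mod}(G)\in\mathcal L$ by (F3), Theorem 5 and item 1. Let $\mathcal P$ consist of the models of $G$ with all $y_j\in\mathcal C$. Let $\mathcal Q$ consist of the interpretations with all $z_j\in\mathcal C$. By tameness, both classes are in $\mathcal L$.

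*Determinacy.* Consider a member of $\mathcal P$, and let $S=\{m\in\mathbb N\mid s(m)\}$. If $x\in\mathcal C$, then it belongs to $\mathcal Q$ by (d). Now let $x\notin\mathcal C$. If $t(k+1,m)$ and all $t(k,\langle m,n\rangle)$ were false, then (c) would give $x=y_{\langle k,m\rangle}\in\mathcal C$. Together with (b), induction on $k$ therefore shows that $t$ coincides with $t_S$ on $\mathbb N^2$. By (d), the interpretation belongs to $\mathcal Q$ iff $S\in\mathcal B_k$ for all $k\in\mathbb N$ with $c(k)$.

Thus within $\mathcal P$, membership in $\mathcal Q$ depends only on $V=V_0\cup\{s,c\}$. Let $\mathcal R\in\mathcal L$ be the class over $V$ supplied by the Beth property.

*The contradiction.* Fix $k_0$. For $S\subseteq\mathbb N$, interpret $V_0$ by $M_*$, $s$ by $S$, and $c$ by $\{k_0\}$. This extends to a member of $\mathcal P$ as follows. Interpret $t$ by $t_S$. If $t_S(k+1,m)$ is false, let $y_{\langle k,m\rangle}=M_n$ for the least $n$ with $t_S(k,\langle m,n\rangle)$. Let all other $y_j$ be $M_0$, and define the $z_j$ by (d).

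Hence our interpretation of $V$ lies in $\mathcal R$ iff $S\in\mathcal B_{k_0}$. So every $\mathcal B_{k_0}$ is a continuous preimage of $\mathcal R$, which contradicts the finite rank of $\mathcal R$.

The final claim follows from items 1 and 2 together with Theorems 5 and 6. ∎

The gringo rules `:- not p(_).` and `q :- #count{X : p(X)} <= 3.` and `q :- p(X) : r(X).` all have model classes that are not closed. In each case the empty interpretation is a limit of models but is not a model. Therefore no tame language that can express one of them has the Beth property.

## 6 Safe Programs

The rule $I_\rho[e]$ cannot be given to a grounder, since nothing bounds its global variables. A rule is *safe* if these can be listed such that each variable $X$ either is an argument of an unconditional positive body atom, or is confined by comparisons $s\le X\le t$ in which $s,t$ contain only earlier variables.

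We call $\rho$ *admissible* if $(p,h^-)\in\rho$ implies $(p,b^+)\in\rho$. This holds for $\rho=V$. Some such condition is needed: for $P=\emptyset$, $Q=\{\bot\leftarrow p(X)\}$ and $\rho=\{(p,h^-)\}$, the rule with head $\lnot p(X)$ and empty body is a solution, but there is no safe one.

### 6.1 Local Consequences

Throughout this section, $\Pi=P\cup Q$. A set $C$ of ground atoms is *saturated* if each instance of $\Pi$ whose positive body lies in $C$ has all its atoms in $C$. Let $\mathrm{sat}(B)$ be the least saturated superset of $B$. We use three forms of restriction:

- $G_C$ is the set of rules of $G$ whose positive body lies in $C$;
- $M|C=\langle H\cap C,T\cap C\rangle$;
- $r|C$ is $r$ without the literals whose atoms lie outside $C$.

**Lemma 10.** *Let $C$ be saturated.*

1. *For $G\subseteq\mathrm{gr}(\Pi)$, we have $M|C\models G$ iff $M\models G_C$.*
2. *A rule with all atoms in $C$ is entailed by $\Pi$ iff it is entailed by $\Pi_C$.*
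3. *If $\Pi\models r$ and $M|C$ falsifies $r$, then $\Pi\models r|C$ and $M$ falsifies $r|C$.*

*Proof.* Rules outside $G_C$ hold trivially in $M|C$, and rules in $G_C$ have all atoms in $C$. This gives item 1 and hence item 2. In item 3 we have $b^+(r)\cup h^-(r)\subseteq C$. So any $M'$ falsifies $r|C$ iff $M'|C$ falsifies $r$. The claim follows with item 1 and (F1). ∎

For a finite set $B$ of atoms, let $\mathrm{Loc}(B)$ be the set of rules in $\mathrm{Cn}_\rho(\Pi)$ whose positive body contains $B$ and whose atoms all lie in $\mathrm{sat}(B)$. We call the members of these sets *local*. The next lemma shows that local consequences suffice for synthesis.

**Lemma 11.** *Let $\rho$ be admissible and let $G$ be a ground solution of $(P,Q,\rho)$. Then*
$$G'=\bigcup_{r\in G}\big(\mathrm{Loc}(b^+(r))\cup\mathrm{Loc}(b^+(r)\cup h^-(r))\big)$$
*is a ground solution as well.*

*Proof.* We first make an observation. Let $M=\langle H,T\rangle$, and let $B\subseteq H$ be a finite set whose predicates have the role $b^+$ in $\rho$.

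> $(*)$ If $M\models\mathrm{Loc}(B)$, then $M|\mathrm{sat}(B)$ falsifies no member of $\mathrm{Cn}_\rho(\Pi)$.

Indeed, suppose that it falsifies a member $r$. By Lemma 10(3), adding $B$ to the body of $r|\mathrm{sat}(B)$ gives a member of $\mathrm{Loc}(B)$ that $M$ falsifies.

Now let $M=\langle H,T\rangle$ be a model of $P\cup G'$. It suffices to show $M\models G$.

Suppose that $\overline M$ falsifies $r\in G$. Put $B=b^+(r)\cup h^-(r)\subseteq T$. Then $\overline M|\mathrm{sat}(B)$ also falsifies $r$. This contradicts $(*)$, which applies by admissibility. Hence $\overline M\models P\cup G$, and so $\overline M\models\Pi$.

Suppose next that $M$ falsifies $r\in G$, and put $C=\mathrm{sat}(b^+(r))$. By $(*)$, $M|C$ falsifies no rule of $G$. Neither does $\overline M|C$, which is a model of $\Pi$ by Lemma 10(1). The same lemma gives $M|C\models P$. So $M|C\models P\cup G$, and thus $M|C\models\Pi$.

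Consider $M'=\langle H\cap C,T\rangle$. An instance of $\Pi$ falsified by $M'$ would have all atoms in $C$ and would therefore be falsified by $M|C$. Since also $\overline{M'}=\overline M\models\Pi$, we get $M'\models\Pi$. But $M'$ falsifies $r$, although $\Pi\models r$. ∎

### 6.2 Safe Solutions with Conditional Literals

We call $\Pi$ *elementarily bounded* if $\mathrm{sat}(\mathrm{At}_n)\subseteq\mathrm{At}_{f(n)}$ for a Kalmár elementary function $f$. Example 1 has this property with $f(n)=n$.

In place of Diophantine equations we use a theorem of Mazzanti [14]: every Kalmár elementary function on $\mathbb N$ is given by a term built from constants with addition, truncated subtraction, multiplication, integer division and exponentiation. Truncated subtraction is $(x-y+|x-y|)/2$, so these are terms in our sense.

**Theorem 12.** *Let $P\cup Q$ be safe and elementarily bounded, and let $\rho$ be admissible. If $Q$ is determined by $\rho$ in $P$, then there is a safe solution $R$ such that $P\cup R$ is elementarily bounded.*

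*Proof.* By Lemmas 3 and 11, the set of all local rules is a ground solution. We construct a safe $R$ with exactly these instances. Every set saturated for $\Pi$ is then saturated for $P\cup R$, which gives the bound.

Locality of a rule $r$ is decidable in elementary time. By safety, the instances of $\Pi$ with positive body in $\mathrm{At}_m$ can be listed in time elementary in $m$. By boundedness, we can therefore compute $C=\mathrm{sat}(b^+(r))$ and $\Pi_C$. It remains to check that $r$ is a $\rho$-rule with atoms in $C$ and, by a truth table, that $\Pi_C\models r$ (Lemma 10(2)).

The proof of Theorem 5 provides an elementary function $g$ such that each $\rho$-rule with atoms in $\mathrm{At}_m$ is $\tau(m,u,w)$ for some $0\le u,w\le g(m)$. For each $(p,b^+)\in\rho$ we form a rule by adding to the body of $\tau(N,U,W)$
$$p(X_1,\dots,X_k),\quad f(\nu)\le N\le f(\nu),\quad 0\le U\le g(N),\quad 0\le W\le g(N),$$
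$$\chi_p(\nu,X_1+\nu,\dots,X_k+\nu,U,W)=1 .$$
Here $\nu$ is the term $X_1^2+\dots+X_k^2$, so all arguments of $\chi_p$ are nonnegative. The function $\chi_p$ tests whether the resulting ground rule is local. We form one more rule in the same way, without the atom $p(\bar X)$ and with $\nu=0$. The functions $f$, $g$ and $\chi_p$ are elementary and can be written as terms. The rules are safe, and all their instances are local.

Conversely, let $r$ be local. If $b^+(r)$ is empty, then $r$ is an instance of the last rule. Otherwise choose $p(\bar x)\in b^+(r)$ for which $\nu$ is largest. Then $b^+(r)\subseteq\mathrm{At}_\nu$, so all atoms of $r$ lie in $\mathrm{At}_{f(\nu)}$. Hence $r$ is an instance of the rule for $p$. ∎

These solutions have very large groundings. At least exponential growth cannot be avoided.

**Proposition 13.** *There are ordinary programs $P,Q$ with linear terms and a set $V$ that meet all assumptions of Theorem 12, but for which every solution has at least $2^n$ instances with positive body in $\mathrm{At}_n$. Hence every safe solution uses exponentiation.*

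*Proof.* Let $V=\{d,p\}$ and let $Q$ be $\bot\leftarrow d(N)\land o(N)\land 0\le N$. Let $P$ consist of $\bot\leftarrow o(-1)$ and the rules for
$$o(I)\leftrightarrow\lnot\big(o(I-1)\leftrightarrow\lnot\lnot p(I)\big),$$
each with $d(N)\land 0\le I\le N$ added to its body. Then $P\cup Q$ is safe and elementarily bounded. A model $\langle H,T\rangle$ of $P$ satisfies $Q$ iff, for each $d(n)\in T$ with $n\ge0$, an even number of $p(0),\dots,p(n)$ lie in $T$. So $Q$ is determined by $V$.

For $S\subseteq\{0,\dots,n\}$ let $T_S=\{d(n)\}\cup\{p(i)\mid i\in S\}$. The interpretation $\langle T_S,T_S\rangle$ agrees on $V$ with a model of $P$. So it satisfies a solution iff $|S|$ is even. For each of the $2^n$ odd sets $S$, it falsifies an instance with positive body in $\mathrm{At}_n$. This instance mentions all of $p(0),\dots,p(n)$, since changing one of their values gives a model. Hence distinct sets need distinct instances. A safe program without exponentiation has only polynomially many such instances. ∎

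### 6.3 Safe Solutions with Ordinary Rules

In Example 1, the single atom $a(n)$ gives rise to $n+1$ values. If such growth is excluded, conditional literals are not needed. We call an ordinary program $\Pi$ *shallow with depth $d$* if the following two conditions hold.

- Each variable of a rule is an argument of a positive body atom.
- For every $B$, each argument in $\mathrm{sat}(B)$ is the value of a term of depth at most $d$, built from the arguments in $B$ with the numerals and operations of $\Pi$.

The second condition holds, for example, if compound terms occur only in comparisons and positive body atoms.

**Theorem 14.** *Let $P\cup Q$ be shallow with depth $d$, and let $\rho$ be admissible. If $Q$ is determined by $\rho$ in $P$, then there is a safe ordinary solution that uses only the operations of $P\cup Q$. If all terms are linear and $d$ is given, then solvability is decidable and such a solution can be computed.*

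*Proof.* For an instance $q$ of $Q$, put $C=\mathrm{sat}(b^+(q))$ and consider the following condition.

> $(**)$ $q$ follows from $P_C$ together with the members of $\mathrm{Cn}_\rho(\Pi)$ whose atoms lie in $C$.

If $(**)$ holds for all $q$, then $Q$ is determined, by Lemma 3. Conversely, assume determinacy, and let $M$ satisfy the premises in $(**)$ and falsify $q$. Then $M|C$ satisfies $P$ and falsifies $q$. By Lemma 3, $M|C$ or $\overline M|C$ falsifies some $r\in\mathrm{Cn}_\rho(\Pi)$. By Lemma 10(3), $r|C$ is one of the premises and is falsified by $M$ or $\overline M$, a contradiction.

By shallowness, the sets $C$ have size at most some constant $w$. So under determinacy, the members of $\mathrm{Cn}_\rho(\Pi)$ with at most $w$ atoms form a ground solution. By Lemma 11, so does $\bigcup_{|B|\le w}\mathrm{Loc}(B)$. We show that this set is $\mathrm{gr}(R)$ for a safe ordinary $R$.

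Let $B(\bar X)$ be a set of at most $w$ atoms whose arguments are pairwise distinct variables. Up to renaming there are finitely many such sets. Let $\mathcal T$ be the set of terms of depth at most $d$ over $\bar X$ and the numerals and operations of $\Pi$. Let $\mathcal T'$ consist of $\mathcal T$ and all results of substituting members of $\mathcal T$ for the variables in terms of $\Pi$. The *type* of a tuple $\bar x$ is the conjunction of all comparisons between members of $\mathcal T'$ that hold at $\bar x$.

Two tuples of the same type induce an order-preserving bijection between their values of $\mathcal T'$. It maps instances of $\Pi$ whose variables take values of $\mathcal T$ to instances of the same kind. By shallowness, these include all instances with positive body in $\mathrm{sat}(B(\bar x))$. By induction along the saturation, the bijection therefore preserves $\mathrm{sat}(B(\bar x))$ and its instances. By Lemma 10(2), it also preserves $\mathrm{Loc}(B(\bar x))$.

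For each realized type $\theta$ choose a tuple $\bar x$ of that type. Take all rules $r(\bar X)$ with arguments in $\mathcal T$, positive body containing $B(\bar X)$, and $r(\bar x)\in\mathrm{Loc}(B(\bar x))$, and add $\theta$ to their bodies. Over all $B(\bar X)$ and $\theta$, this gives finitely many safe rules with the required instances.

For linear terms, the realized types and tuples realizing them can be computed in Presburger arithmetic, so $R$ is computable. The same bijection argument applies to a rule of $Q$, with the arguments of its positive body in place of $\bar X$. It shows that $(**)$ depends only on the type of the instance. Hence solvability is decided by finitely many propositional tests. ∎

## 7 Conclusion

Over the integers, synthesis of strongly equivalent programs from determinacy requires the expressive power of conditional literals over finite intervals, and this power suffices. It supports control over all four roles and, for elementarily bounded inputs and admissible roles, preserves safety. A tame language that goes beyond sets of finite ground rules loses the Beth property again.

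The solutions of Theorems 6 and 12 rest on arithmetic coding. They establish what can be expressed and are not meant to be run. Example 1 suggests that useful solutions are often much simpler. It remains open how to extract such solutions from proofs with induction, for example in the system of [9], and Maehara's method as used in [19] is a natural starting point.

Our setting has two further limits. All arguments are integers, whereas gringo also has symbolic constants, which our coding does not reach. Also, the proof of Theorem 9 uses infinite interpretations, as admitted by the standard semantics. Definability for programs with aggregates over finite interpretations is a separate question.
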